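# How Little Is Needed to Prove That Training on Synthetic Data Works?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are increasingly fitted to generated data and then used on real data. Odunlami, Riedlinger and Gottschalk (2026) proved that learning rates survive this change of distribution if the labels follow the same conditional law and the ratio of real to synthetic density lies in $L^s$. We give a one-page proof of their theorem, including the matched-distribution bound on which it rests. It uses the inequality $1\le\cosh u\le e^{u^2/2}$, a union bound and Hölder's inequality. It needs no symmetrization, Rademacher complexity, bounded-differences inequality or Pinsker inequality, and it quotes no theorem on empirical processes. The shorter argument also proves more: the constants are explicit, and the transfer exponent improves from $1/(2t)$ to the best possible value $1/\max\{2,t\}$, where $1/s+1/t=1$. The same viewpoint gives their theorems for the mixed and singular cases in a few lines each.

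## 1 Introduction

Generated samples are cheap, but a classifier trained on them will be judged on a distribution it has never seen. Odunlami et al. (2026) study this problem for binary classification with the logistic loss, when the real distribution $P$ and the synthetic distribution $Q$ differ only in their covariates. Their main guarantee, the *transfer of rates* (their Theorem 3), bounds the real excess error of the synthetic empirical risk minimizer when $P$ has a sufficiently integrable density with respect to $Q$.

Their proof first bounds the largest absolute deviation of the empirical risk by a Rademacher complexity. It then applies Dudley's theorem in a data-dependent pseudometric, moves the resulting Kullback–Leibler bound from $Q$ to $P$, and finally converts it into a classification error.

Two observations remove most of this work. First, we only need to know how much more the sample can favor an arbitrary hypothesis than it favors the best one. This advantage grows by a small amount each time a finite net of hypotheses is refined, and a union bound controls the growth. Second, the divergence can be converted into classification error at each point, *before* changing the measure. We then have to transfer only a function with values in $[0,1]$ and small second moment, which takes one line.

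This note contributes:

1. A short, self-contained proof of the transfer of rates, under the original assumptions and with a stronger conclusion (Theorems 1 and 3). The entire argument is identity (1) together with Appendices A.1 and A.2.
2. Two examples showing that the improved exponent cannot be increased (Appendix B).
3. Brief derivations of the results for the mixed and singular cases from the same identity (Theorem 4, Corollary 5 and Theorem 6).

Section 2 credits the ideas we use. Section 3 fixes the setting and states the results, and Section 4 compares the proofs.

## 2 Related Work

The setting and the original versions of all theorems below are due to Odunlami et al. (2026). We know of no other published proof of their transfer theorem. Changing measure by Hölder's inequality is part of their argument and has a longer history in domain adaptation (Mansour et al., 2009). Ma et al. (2023) and Xu et al. (2025) study regression under bounded and unbounded density ratios. The pointwise formula for the excess error is classical (Devroye et al., 1996). Bounding it by the surrogate loss incurred by a score of the wrong sign is the calibration idea of Zhang (2004) and Bartlett et al. (2006).

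The use of successively finer nets is the chaining method of Kolmogorov and Dudley (1967). It is known that the method applies directly in the supremum norm (see Gaillard & Gerchinovitz, 2015, Appendix A) and that it gives tail bounds without a separate concentration theorem (Dirksen, 2015; van Handel, 2016, Chapter 5). The usual proofs project each function onto every net, expand it in a telescoping series and count pairs of net points. We instead use the leaner comparison of consecutive maxima found, for moment bounds, in Pollard (1990, Section 3); see also Pisier (1983). We run it on the tail bound of Hoeffding (1963), with thresholds that add up directly to the required rate. None of these devices is new. Our contribution is to arrange them so that the theorem can be proved from first principles on one page.

## 3 Theoretical Results

### 3.1 Notation and Assumptions

We keep the setting of Odunlami et al. (2026).

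**Data and distributions.** The covariates lie in a compact set $\mathcal X\subset\mathbb R^d$ and the labels in $\mathcal Y=\{0,1\}$. The laws $P$ and $Q$ on $\mathcal X\times\mathcal Y$ have marginals $P_X$ and $Q_X$ and the same conditional $p(y|x)$. Put $\eta(x):=p(1|x)$ and $\Delta:=2\eta-1$. Training uses independent samples $(X_1,Y_1),\dots,(X_n,Y_n)$ from $Q$.

**Model.** The class $\mathcal F$ consists of measurable scores $f_\theta:\mathcal X\to[-B,B]$, with $B>0$. The parameter ranges over a compact set $\Theta\subset\mathbb R^m$, and $f_\theta(x)$ is continuous in $\theta$ for each $x$. With $\sigma(z):=1/(1+e^{-z})$, set
$$p_\theta(1|x):=\sigma(f_\theta(x)),\qquad p_\theta(0|x):=1-\sigma(f_\theta(x)),\qquad \gamma:=\sigma(-B).$$
The loss $\ell_\theta(x,y):=-\log p_\theta(y|x)$ takes values between $\log(1+e^{-B})$ and $\log(1+e^B)$. This interval has length $B$, and $B\le\log(1/\gamma)$.

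**Classifiers and risk.** Let $\theta^*$ minimize $R(\theta):=\mathbb E_Q[\ell_\theta]$, and let $\hat\theta_n$ minimize $\hat R(\theta):=\frac1n\sum_i\ell_\theta(X_i,Y_i)$. The model predicts $\hat y_\theta:=\mathbf 1\{f_\theta>0\}$. Fix a measurable Bayes rule $y^*(x)\in\arg\max_y p(y|x)$. For a measurable classifier $h$, define the *pointwise excess error*
$$e_h:=|\Delta|\,\mathbf 1\{h\ne y^*\}\in[0,1],\qquad e_\theta:=e_{\hat y_\theta}.$$
Let $\nu$ be any finite measure with conditional $p$, and write $\mathrm{err}_\nu(h):=\nu(h(X)\neq Y)$. At $x$, the two possible predictions are wrong with probabilities $\eta(x)$ and $1-\eta(x)$. These differ by $|\Delta(x)|$, and $y^*$ attains the smaller one. Hence
$$\mathrm{err}_\nu(h)-\mathrm{err}_\nu(y^*)=\int e_h\,\mathrm d\nu_X. \tag{1}$$

**Divergences and complexity.** Write $\mathrm{KL}_x(p\,\|\,p_\theta)$ for the Kullback–Leibler divergence between the two label laws at $x$, and put $\varepsilon_{\mathcal F}:=\mathbb E_{Q_X}[\mathrm{KL}_X(p\,\|\,p_{\theta^*})]$. An *$a$-net* of $\mathcal L:=\{\ell_\theta:\theta\in\Theta\}$ is a subset that contains a function within supremum distance $a$ of each member of $\mathcal L$. Let $N(a)$ be the least size of such a net. Define
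$$\mathcal J(\mathcal L):=\int_0^B\sqrt{\log N(a)}\,\mathrm da,\qquad r_n(\delta):=\frac{\mathcal J(\mathcal L)+\log(1/\gamma)\big(1+\sqrt{\log(2/\delta)}\big)}{\sqrt n}.$$
The upper limit $B$ equals $\log((1-\gamma)/\gamma)$. Allowing net points outside $\mathcal L$ would change $\mathcal J(\mathcal L)$ by a factor of at most $2$.

**Assumptions.** As in the original paper, $\mathcal J(\mathcal L)$ is finite. Since $N$ is nonincreasing, $N(a)$ is then finite for every $a>0$. In Case 1 we also assume, for some $s\in(1,\infty]$:

- $(L^s)$ $P_X\ll Q_X$, and $w:=\mathrm dP_X/\mathrm dQ_X$ belongs to $L^s(Q_X)$.

### 3.2 Classical Setting

We begin with testing on the training distribution. The useful quantity is the second moment of the pointwise excess error.

**Theorem 1** (Second moment under the training distribution). *Let $\delta\in(0,1)$. Outside an event of probability at most $\delta$,*
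$$\mathbb E_{Q_X}\big[e_{\hat\theta_n}^2\big]\le 2\varepsilon_{\mathcal F}+24\,r_n(\delta).$$
*(Proof in Appendix A.1)*

**Remark 2.** By (1) and the Cauchy–Schwarz inequality, this implies Theorem 1 of Odunlami et al. (2026). The exceptional event depends neither on $P$ nor on the choice of empirical minimizer.

### 3.3 Case 1: $P$ has a density with respect to $Q$

This is the main result.

**Theorem 3** (Transfer of rates). *Assume $(L^s)$ with $s\in(1,\infty]$, let $1/s+1/t=1$, and let $\delta\in(0,1)$. Outside an event of probability at most $\delta$,*
$$\mathrm{err}_P(\hat y_{\hat\theta_n})-\mathrm{err}_P(y^*)\le\|w\|_{L^s(Q_X)}\,\min\big\{1,\;2\varepsilon_{\mathcal F}+24\,r_n(\delta)\big\}^{1/\max\{2,t\}}. \tag{2}$$
*In particular, the left-hand side is at most*

*(i) $5\,\|w\|_{L^\infty(Q_X)}\sqrt{\varepsilon_{\mathcal F}+r_n(\delta)}$ if $s=\infty$;*

*(ii) $5\,\|w\|_{L^s(Q_X)}\,(\varepsilon_{\mathcal F}+r_n(\delta))^{1/(2t)}$ if $s<\infty$.*

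*(Proof in Appendix A.2)*

Statements (i) and (ii) are Theorem 3 of Odunlami et al. (2026), with the constants made explicit. Inequality (2) has a better exponent for every finite $s$. For example, a square-integrable density ratio already gives the exponent $1/2$ of the classical setting, where (ii) gives $1/4$.

### 3.4 Case 2: $P$ has both an absolutely continuous and a singular part

Take a Lebesgue decomposition $\mathcal X=M_a\sqcup M_s$, so that $Q_X(M_s)=0$ and $P_X(\cdot\cap M_a)\ll Q_X$. Let $P^s$ be the restriction of $P$ to $M_s\times\mathcal Y$. The synthetic error does not see the values of $e_\theta$ on $M_s$. This gives the negative result of Odunlami et al. (2026, Theorem 4).

**Theorem 4** (Worst case on the uncovered region). *Let $\tilde y$ equal $y^*$ on $M_a$ and $\mathbf 1\{\eta<1/2\}$ on $M_s$. If $\{\hat y_\theta\ne\tilde y\}$ has measure at most $\varepsilon$ under both $P_X$ and $Q_X$, then for every measurable classifier $h$,*
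$$\mathrm{err}_Q(\hat y_\theta)\le\mathrm{err}_Q(y^*)+\varepsilon\qquad\text{and}\qquad\mathrm{err}_{P^s}(\hat y_\theta)\ge\mathrm{err}_{P^s}(h)-\varepsilon.$$
*(Proof in Appendix A.3)*

### 3.5 Case 3: $P$ and $Q$ are mutually singular

**Corollary 5** (Adversarial classifier). *If $P_X\perp Q_X$, the classifier in Theorem 4 satisfies $\mathrm{err}_P(\hat y_\theta)\ge1-\mathrm{err}_P(y^*)-\varepsilon$.*

*Proof.* Here $P^s=P$. Take $h=1-y^*$. ∎

Lipschitz continuity makes $e_\theta$ vanish near correctly classified points. This yields Theorem 7 of Odunlami et al. (2026), which holds whether or not the distributions are singular.

**Theorem 6** (Lipschitz bound). *Suppose that $f_\theta$ and $f^*:=\log(\eta/(1-\eta))$ are Lipschitz with positive constants $L_f$ and $L^*$, and take $y^*=\mathbf 1\{f^*>0\}$. Around each $x\in\operatorname{supp}Q_X$ with $\hat y_\theta(x)=y^*(x)$, place the open ball of radius $\min\{|f_\theta(x)|/L_f,\,|f^*(x)|/L^*\}$. If $U_\theta$ is the union of these balls, then*
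$$0\le \mathrm{err}_P(\hat y_\theta)-\mathrm{err}_P(y^*)\le P_X(\mathcal X\setminus U_\theta).$$
*(Proof in Appendix A.4)*

## 4 Discussion

The table shows what takes the place of each part of the original proof of Theorem 3.

| Odunlami et al. (2026) | This note |
|---|---|
| Symmetrization and bounded differences (Wainwright, 2019, Theorem 4.10) | Not needed |
| Dudley's theorem (Wainwright, 2019, Theorem 5.22) in a random pseudometric | A union bound comparing consecutive maxima |
| Passage from pairwise to absolute suprema, and a separate deviation bound at $\theta^*$ | Not needed, since the coarsest net is $\{\ell_{\theta^*}\}$ |
| Plug-in bound, Pinsker's inequality and Jensen's inequality | The bound on $\cosh$ already used for concentration |
| Separate arguments for $s=\infty$ and $s<\infty$, and a uniform bound on the divergence | One application of Hölder's inequality |

We have kept the sequence of nets because the theorem covers every class with a finite entropy integral. An argument with a single net and a bound of the form $\inf_a\{a+n^{-1}\log N(a)\}$ would not reach that generality. For $\log N(a)\asymp a^{-\beta}$ with $1<\beta<2$, it gives order $n^{-1/(1+\beta)}$, whereas $r_n(\delta)$ has order $n^{-1/2}$.

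The original proofs for Cases 2 and 3 were already elementary. There the gain is only that they share identity (1) with the main theorem.

## A Supplementary Proofs

### A.1 Proof of Theorem 1

Comparing power series gives $1\le\cosh u\le e^{u^2/2}$. For bounded measurable $g$, put
$$Z(g):=\mathbb E_Q[g]-\frac1n\sum_{i=1}^n g(X_i,Y_i).$$
The map $Z$ is linear, and $|Z(g)|\le2\sup|g|$.

*Step 1: one function.* Let $|g|\le a$ with $a>0$, and let $v>0$. The variable $W:=\mathbb E_Q[g]-g(X_1,Y_1)$ is centered and lies in $[-2a,2a]$. Bounding the exponential by its chord on this interval gives $\mathbb E e^{\lambda W}\le\cosh(2a\lambda)\le e^{2a^2\lambda^2}$. Independence and Markov's inequality for $e^{\lambda nZ(g)}$, with $\lambda=v/(a\sqrt n)$, give Hoeffding's bound in the form
$$\Pr\big(Z(g)>3av/\sqrt n\big)\le e^{2v^2-3v^2}=e^{-v^2}. \tag{3}$$

*Step 2: refining the net.* Let $a_k:=2^{-k}B$. All losses take values in one interval of length $B$, so $G_0:=\{\ell_{\theta^*}\}$ is an $a_0$-net. For $k\ge1$, fix an $a_k$-net $G_k$ of size $N(a_k)$. Write $M_k:=\max_{g\in G_k}Z(g)$ for $k\ge0$, and for $k\ge1$ set
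$$v_k:=\sqrt{\log N(a_k)}+k\sqrt{\log(2/\delta)},\qquad u_k:=6a_kv_k/\sqrt n.$$
For each $g\in G_k$, fix $g'\in G_{k-1}$ with $|g-g'|\le2a_k$. If $M_k>M_{k-1}+u_k$, then $Z(g-g')>u_k$ for some $g\in G_k$. By (3) and a union bound,
$$\Pr(M_k>M_{k-1}+u_k)\le N(a_k)\,e^{-v_k^2}\le(\delta/2)^k.$$
These probabilities sum to at most $\delta$. Assume from now on that none of these events occurs.

For every $\theta$ and $k$, the net property gives $Z(\ell_\theta)\le M_k+2a_k\le M_0+\sum_{j\ge1}u_j+2a_k$. Letting $k\to\infty$, we obtain
$$Z(\ell_\theta)-Z(\ell_{\theta^*})\le\sum_{k\ge1}u_k\le\frac{12}{\sqrt n}\Big(\mathcal J(\mathcal L)+B\sqrt{\log(2/\delta)}\Big)\le12\,r_n(\delta).$$
The middle inequality uses $\sum_{k\ge1}ka_k=2B$ and $a_k\sqrt{\log N(a_k)}\le2\int_{a_{k+1}}^{a_k}\sqrt{\log N(a)}\,\mathrm da$, which holds because $N$ is nonincreasing. Since $Z(\ell_\theta)=R(\theta)-\hat R(\theta)$ and $\hat R(\hat\theta_n)\le\hat R(\theta^*)$, it follows that
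$$R(\hat\theta_n)-R(\theta^*)\le12\,r_n(\delta). \tag{4}$$

*Step 3: the cost of a wrong sign.* Fix $x$ and suppress it from the notation. The expected loss of a score $z\in\mathbb R$ at $x$ is
$$c(z):=-\eta\log\sigma(z)-(1-\eta)\log\sigma(-z)=\log\big(2\cosh(z/2)\big)-\Delta z/2.$$
Let $H$ be the entropy of $p(\cdot|x)$. For every $z$, the difference $c(z)-H$ is a Kullback–Leibler divergence and hence nonnegative. In particular,
$$H\le c(2\Delta)=\log(2\cosh\Delta)-\Delta^2\le\log2-\Delta^2/2.$$
If $\hat y_\theta\ne y^*$, then $\Delta f_\theta\le0$, so $c(f_\theta)\ge\log2\ge H+\Delta^2/2$. Otherwise $e_\theta=0$. In both cases,
$$\tfrac12e_\theta^2\le c(f_\theta)-H=\mathrm{KL}_x(p\,\|\,p_\theta).$$
Integrate over $Q_X$ and use $\varepsilon_{\mathcal F}=R(\theta^*)-\mathbb E_{Q_X}[H]$ to get
$$\tfrac12\mathbb E_{Q_X}[e_\theta^2]\le\varepsilon_{\mathcal F}+R(\theta)-R(\theta^*).$$
Taking $\theta=\hat\theta_n$ and inserting (4) proves the theorem. ∎

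### A.2 Proof of Theorem 3

Put $e:=e_{\hat\theta_n}$ and $q:=\max\{2,t\}$. By (1), Hölder's inequality, $t\le q$ and $e^q\le e^2$,
$$\mathrm{err}_P(\hat y_{\hat\theta_n})-\mathrm{err}_P(y^*)=\mathbb E_{Q_X}[we]\le\|w\|_{L^s(Q_X)}\|e\|_{L^q(Q_X)}\le\|w\|_{L^s(Q_X)}\big(\mathbb E_{Q_X}[e^2]\big)^{1/q}.$$
Theorem 1 and $e\le1$ give (2). Statements (i) and (ii) follow because $q\le2t$ and $24^{1/(2t)}<5$. ∎

### A.3 Proof of Theorem 4

Let $D:=\{\hat y_\theta\ne\tilde y\}$. On $M_a\setminus D$ we have $e_\theta=0$. On $M_s\setminus D$, the classifier $\hat y_\theta$ disagrees with $y^*$ wherever $\Delta\ne0$, so $e_\theta=|\Delta|\ge e_h$. Since $Q_X(M_s)=0$ and both functions take values in $[0,1]$,
$$\int e_\theta\,\mathrm dQ_X\le Q_X(D)\le\varepsilon,\qquad\int_{M_s}(e_h-e_\theta)\,\mathrm dP_X\le P_X(D)\le\varepsilon.$$
By (1), these are the two assertions. ∎

### A.4 Proof of Theorem 6

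An $L$-Lipschitz function $f$ keeps its sign on the open ball of radius $|f(x)|/L$ around $x$. Thus $\hat y_\theta$ and $y^*$ are constant on each nonempty ball forming $U_\theta$, and they agree at its center. Hence $0\le e_\theta\le\mathbf 1_{\mathcal X\setminus U_\theta}$. Now apply (1). ∎

## B Sharpness of the Exponent

Fix $s$ and $\delta$, and take $B=1$. Suppose that, for some $C,\alpha>0$, the real excess error is always at most
$$C\,\|w\|_{L^s(Q_X)}\big(\varepsilon_{\mathcal F}+r_n(\delta)\big)^\alpha$$
with probability at least $1-\delta$. We show that $\alpha\le1/\max\{2,t\}$. This concerns the exponent of the sum $\varepsilon_{\mathcal F}+r_n(\delta)$. It is not a minimax claim about the dependence on $n$.

Both examples use a class with a single score $f$. The excess error is then deterministic, and letting $n\to\infty$ removes $r_n(\delta)$. We use that the divergence between the Bernoulli laws with parameters $\sigma(z)$ and $\sigma(-z)$ equals $z\tanh(z/2)$. Let $a\in(0,1)$.

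*A small mistake everywhere.* Let $\mathcal X$ be a single point, with $\eta=\sigma(a)$ and $f=-a$. Then $w=1$, the excess error is $\tanh(a/2)$, and $\varepsilon_{\mathcal F}=a\tanh(a/2)$. Letting $a\to0$ forces $\alpha\le1/2$.

*A large mistake on a rare point.* For $s<\infty$, let $\mathcal X=\{0,1\}$, $Q_X(\{1\})=a$ and $P_X(\{1\})=a^{1/t}$. Then $w(0)\le1$ and $w(1)=a^{-1/s}$, so $\|w\|_{L^s(Q_X)}^s\le2$. Take $\eta\equiv\sigma(1)$, $f(0)=1$ and $f(1)=-1$. The real excess error is $a^{1/t}\tanh(1/2)$, while $\varepsilon_{\mathcal F}=a\tanh(1/2)$. Letting $a\to0$ forces $\alpha\le1/t$. ∎
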